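# An Exact Parallel Decomposition Solver for SVM: Optimal Round Complexity using Sampled Local Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Parallel Decomposition Solver (PDS) of Hazan, Man and Shashua trains a Support Vector Machine (SVM) on $k$ nodes to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations. The hidden constant depends on the data and is unbounded. We give a decomposition solver that stops at the *exact* optimum after $O(kn\log m)$ iterations, for any $m$ examples in $R^n$, any partition and any regularization constant. With messages of $B$ bits, above a polynomial threshold, it takes $O(kn\log m/\log B)$ rounds. We prove a matching lower bound against arbitrary randomized protocols when $n\ge3$, $m$ is large and $k\le\log m/\log B$. The price is local computation, which is polynomial in $m$ for fixed $n$ but exponential in $n$.

## 1. Introduction

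When a training set is spread over a cluster, every iteration of an SVM solver requires the nodes to synchronize, so the number of iterations is a basic measure of cost. Hazan, Man and Shashua [9] proved that their parallel dual ascent scheme, PDS, needs $O(\log(1/\epsilon))$ iterations. That statement concerns each fixed training set. No bound in terms of the problem size and $\epsilon$ holds for PDS, even with two examples in the plane (Sec. 4).

We describe a solver, called the Exact Decomposition Solver (EDS), in which each node broadcasts a few lower approximations of its own loss. Each approximation keeps at most $n$ hinge terms and replaces the others by one affine function. The nodes solve the resulting small problem and favor the approximations that its solution violates.

The guarantees are: (i) the output is exactly optimal; (ii) the number of iterations is bounded independently of conditioning, bit length, regularization and the number of support vectors; (iii) an unregularized bias is handled exactly, whereas [9] perturbs the problem; and (iv) for small clusters the number of rounds is optimal up to an absolute constant, jointly in $k$, $n$, $m$ and the bandwidth.

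These are results about communication. We do not improve the running time of PDS, and we obtain nothing new for kernel matrices of full rank.

### 1.1. Previous Work

**Distributed dual methods:** successors of PDS include CoCoA+ [13], its accelerated form [14], and the block-diagonal method of Lee and Chang [11], which converges linearly for the hinge loss even with inexact local solvers. Their bounds are either polynomial in $1/\epsilon$, or logarithmic with a data-dependent error-bound constant.

**Cutting plane and interior point methods:** on normalized problems these take about $n\log(1/\epsilon)$ and $\sqrt n\log(1/\epsilon)$ iterations respectively, up to logarithmic factors. Distributed versions appear in [18, 6], and Bern and Eppstein [3] apply the ellipsoid method to SVM through zonotopes. These methods can need fewer rounds than ours at moderate accuracy. For an exact solution on $L$-bit data, however, the standard analysis requires $\log(1/\epsilon)$ of order $nL$.

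**Sampling methods:** the closest work is by Assadi, Karpov and Zhang [1], who distribute Clarkson's reweighting algorithm [4]. They solve linear programs and *hard-margin* SVM in $O(nr)$ rounds, sending about $m^{1/r}\mathrm{poly}(n)$ examples. Soft-margin adaptations [2, 12] depend on a combinatorial dimension that grows with the margin errors and can be of order $m$. Applying Clarkson's method directly to all affine pieces of the $k$ local losses would give $O((n+k)n\log m)$ iterations. Our local models remove the $n^2$ term.

We take the reweighting from [4] and the sampling argument from [5]. Proposition 4 is a form of the classical tiling of a zonotope by parallelotopes [17]. Collapsing many loss terms into one linear term is also used in [16, 10].

**Lower bounds:** the lower bound of [1] concerns two nodes and two dimensions. Ours uses pointer chasing [15] and builds on its encoding in median finding [7]. The new ingredient is a masking construction that lets successive pairs of nodes reuse the same coordinates. This is what produces the product of $k$ and $n$.

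## 2. EDS: Sampling Local Models for SVM

Let $S_1,\dots,S_k$ partition the examples $(\mathbf x_i,y_i)\in R^n\times\{-1,1\}$, $i=1,\dots,m$. Write $\mathbf a_i=y_i\mathbf x_i$, $\ell_i(\mathbf w)=1-\mathbf a_i^\top\mathbf w$ and $z^+=\max(0,z)$. For $C>0$ we seek the minimizer $\mathbf w^*$ of

$$F(\mathbf w)=\frac C2\|\mathbf w\|^2+\frac1m\sum_{j=1}^kh_j(\mathbf w),\qquad h_j=\sum_{i\in S_j}\ell_i^+ .\tag{1}$$

Put $F^*=F(\mathbf w^*)$. No general position is assumed.

A *basis* of node $j$ is a set $I\subseteq S_j$ that indexes a basis of $\mathrm{span}\{\mathbf a_i:i\in S_j\}$. For $i\in S_j\setminus I$, expand $\mathbf a_i=\sum_{l\in I}c_{il}\mathbf a_l$ and form the polynomial

$$r_i(\eta)=1+\eta^i-\sum_{l\in I}c_{il}(1+\eta^l).$$

It is nonzero, since $\eta^i$ has coefficient 1. Let $J(I)$ consist of the $i$ with $r_i(\eta)>0$ for all small $\eta>0$. The *local model* of $I$ is

$$\phi_I=\sum_{i\in J(I)}\ell_i+\sum_{i\in I}\ell_i^+ .\tag{2}$$

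It satisfies $\phi_I\le h_j$. It is described by at most $n$ examples, the vector $\sum_{i\in J(I)}\mathbf a_i$ and the integer $|J(I)|$.

**Algorithm 1 (EDS)** *Fix an integer $\beta\ge8$ and give every local model weight 1. For $t=1,2,\dots$:*

1. *Parallel sampling:* node $j$ draws $\beta k(n+1)$ of its models independently, with probabilities proportional to their weights, and broadcasts them. Let $g_j$ be the maximum of these models and the zero function.
2. *Global update:* every node computes the minimizer $\mathbf w^{(t)}$ of
$$F_t(\mathbf w)=\frac C2\|\mathbf w\|^2+\frac1m\sum_jg_j(\mathbf w).$$
3. *Test:* if $g_j(\mathbf w^{(t)})=h_j(\mathbf w^{(t)})$ for all $j$, output $\mathbf w^{(t)}$.
4. *Reweighting:* call a model $\phi$ of node $j$ *violated* if $\phi(\mathbf w^{(t)})>g_j(\mathbf w^{(t)})$. Each node multiplies the weights of its violated models by $\beta$.

The test costs one bit per node, which can accompany the next sample. Thus $t$ iterations take $t+1$ rounds.

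### 2.1. Kernels of Finite Rank

The bases and the coefficients $c_{il}$ are determined by the local Gram matrix. Suppose, as in the kernel version of PDS, that the nodes can evaluate the kernel on training points. A model can then be sent as the pair $(I,J(I))$, and step 2 can be solved in the span of the examples. Theorem 1 holds with $n$ equal to the rank of the Gram matrix.

### 2.2. An Unregularized Bias Term

To include a bias $b$, use $\mathbf a_i=y_i(\mathbf x_i,1)$ and the variable $(\mathbf w,b)$, regularizing only $\mathbf w$. Take $\beta\ge21$, draw $\beta k(n+3)$ models per node, and choose in step 2 the minimizer with the smallest $|b|$. Appendix A shows that the output is exact and that the iteration bound changes by a constant factor.

## 3. Convergence Analysis

**Theorem 1** *On every input, EDS stops almost surely and outputs $\mathbf w^*$. The expected number of iterations is at most*

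$$1+\frac{\Lambda+1}{\ln\beta-1},\qquad\text{where }\ \Lambda=kn\ln\Big(e+\frac{em}{kn}\Big).$$

*The nodes can then recover an optimal dual solution without communicating. A deterministic variant, sending $O(\beta kn\log^2(\beta kn))$ models per node and iteration, meets the same bound in the worst case.*

For the lower bound we allow any protocol in which each node broadcasts $B$ bits per round and a designated node outputs the answer. Local computation is unlimited and randomness is shared. In an *$L$-bit instance*, $C$ and all coordinates are fractions with a common denominator, and the numerators and denominator have at most $L$ bits. The sizes, the denominator and $C$ are public. We write $\log$ for the base 2 logarithm.

**Theorem 2** *Let $k\ge2$, $n\ge3$, $B\ge kn\log m$ and $\rho=\log m/\log B\ge140$. There are $L_0$ and $\epsilon>0$, with $L_0$ and $\log(1/\epsilon)$ both $O(k^2n\log m)$, for which the following holds. Any protocol that, on every evenly partitioned $L_0$-bit instance, outputs $\mathbf w$ with $F(\mathbf w)\le F^*+\epsilon$ with probability at least $2/3$ uses*

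$$\Omega\big(\min\{k,\rho\}\,n\,\rho\big)\ \text{ rounds.}$$

Theorem 1 is proved in Appendix A, and Theorem 2 in Appendices B and C. Together they determine the round complexity.

**Corollary 3** *There is an absolute constant $c$ such that if $n\ge3$, $L\ge ck^2n\log m$, $L^5\le B\le m^{1/140}$ and $2\le k\le\log m/\log B$, then solving $L$-bit instances exactly, with probability $2/3$, takes*

$$\Theta\Big(\frac{kn\log m}{\log B}\Big)\ \text{ rounds.}$$

**Proof:** The lower bound is Theorem 2. An EDS message contains only examples, sums of examples and counts, so it has $O(\beta kn^3(L+\log m))$ bits. Since $kn^3\le (L/c)^3$, for large $c$ we may take $\beta=\lfloor B^{1/5}\rfloor\ge8$. Apply Theorem 1 and Markov's inequality. □

In this range the hard-margin problem takes $O(n\log m/\log B)$ rounds regardless of $k$ [1]. The soft margin therefore provably costs an additional factor of order $k$.

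## 4. Comparison with PDS

Take $m=k=2$, $\mathbf a_1=(1,\delta)$, $\mathbf a_2=(-1,\delta)$ and $C=\delta^2$. By symmetry the two dual variables of PDS stay equal, and the update in Sec. 2.1 of [9] becomes

$$\alpha^{(t)}=\frac{\alpha^{(t-1)}+\delta^2/2}{1+\delta^2},\qquad\alpha^{(0)}=0 .$$

The dual objective is $2\alpha-2\alpha^2$, so its error after $t$ iterations is $\frac12(1+\delta^2)^{-2t}$. PDS never reaches the optimum, and accuracy $\epsilon$ takes at least $\ln(1/(2\epsilon))/(2\delta^2)$ iterations. The bound of Theorem 1 involves neither $\delta$ nor $\epsilon$.

EDS sends longer messages than PDS, but its exact termination does not depend on this. Splitting them into pieces of one vector per node per round, the bandwidth of PDS, gives $O(k^2n^3\log m)$ rounds.

Step 2 is a convex quadratic program of size polynomial in $\beta$, $k$ and $n$. The expensive part is maintaining the weights, for which node $j$ enumerates up to $\binom{|S_j|+n}{n}$ bases.

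## 5. Summary

We have replaced the data-dependent linear rate of parallel decomposition by exact termination within $O(kn\log m)$ iterations, and shown that the resulting trade-off between rounds and bandwidth is optimal for small clusters. Two questions remain open: whether the same bound can be reached with local work polynomial in both $m$ and $n$, and what the round complexity is for $k\gg\log m/\log B$.

## A. Derivation of the Iteration Bound

The key fact is that a single model per node dominates any given dual solution.

**Proposition 4** *For every $\boldsymbol\alpha\in[0,1]^{S_j}$ there is a basis $I$ with $\sum_{i\in S_j}\alpha_i\ell_i\le\phi_I$ on all of $R^n$. In particular, $h_j=\max_I\phi_I$.*

**Proof:** Sums range over $S_j$. Put $\mathbf z=\sum\alpha_i\mathbf a_i$. On the span of the $\mathbf a_i$ consider

$$\Psi_\eta(\mathbf v)=\mathbf z^\top\mathbf v+\sum(1+\eta^i-\mathbf a_i^\top\mathbf v)^+\ \ge\ \sum\alpha_i(1+\eta^i).$$

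This function is bounded below and is affine on each cell of the arrangement of its hinge hyperplanes. No cell contains a line, because the $\mathbf a_i$ span the space. So the minimum is attained at a vertex $\mathbf v$, and some basis $I$ has $\mathbf a_l^\top\mathbf v=1+\eta^l$ for all $l\in I$.

For $i\notin I$, the argument of the $i$'th hinge at $\mathbf v$ is $r_i(\eta)$. For small $\eta>0$ it is positive on $J(I)$ and negative otherwise. Optimality of $\mathbf v$ thus gives $\boldsymbol\alpha'\in[0,1]^{S_j}$, equal to 1 on $J(I)$ and to 0 outside $I\cup J(I)$, with $\sum\alpha'_i\mathbf a_i=\mathbf z$. Consequently

$$\sum\alpha_i'(1+\eta^i)=\Psi_\eta(\mathbf v)\ge\sum\alpha_i(1+\eta^i).$$

One basis $I$ occurs along a sequence $\eta\to0$, and $\boldsymbol\alpha'$ is determined by $I$ and $\mathbf z$. Hence $\sum\alpha_i'\ge\sum\alpha_i$, which gives $\sum\alpha_i\ell_i\le\sum\alpha_i'\ell_i\le\phi_I$.

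For the last claim, at a given $\mathbf w$ take $\alpha_i=1$ if $\ell_i(\mathbf w)>0$ and $\alpha_i=0$ otherwise. □

**Proposition 5** *Let $v_j$ be the fraction of the weight of node $j$ that is violated in an iteration. Given all earlier iterations, $E[v_j]\le1/(\beta k)$.*

**Proof:** Fix the samples of the other nodes and let $M=\beta k(n+1)$. Draw $M+1$ models at node $j$. Call a draw *essential* if it is violated by the solution computed from the other $M$. By symmetry, $E[v_j]$ is the expected number of essential draws divided by $M+1$.

Let $\mathbf w$ be the solution computed from all $M+1$ draws. Its optimality condition uses one subgradient of $g_j$ at $\mathbf w$. By Carathéodory's theorem, this is a convex combination of subgradients of at most $n+1$ functions that attain the maximum defining $g_j(\mathbf w)$. Deleting any other draw preserves both this subgradient and the value $g_j(\mathbf w)$. The solution is then unchanged and the deleted draw is not violated. So at most $n+1$ draws are essential. □

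**Proof of Theorem 1:** We always have $F_t\le F$. If the test succeeds, then $F(\mathbf w^{(t)})=F_t(\mathbf w^{(t)})\le F^*$, so the output is $\mathbf w^*$.

At that point $\partial g_j(\mathbf w^*)\subseteq\partial h_j(\mathbf w^*)$. All nodes can compute the same subgradients certifying optimality for $F_t$. Node $j$ decomposes its own into subgradients of its hinges, and the coefficients, divided by $m$, form an optimal dual solution.

To bound the stopping iteration $t^*$, fix $\boldsymbol\alpha^*\in[0,1]^m$ satisfying the optimality conditions of eqn. 1. Then

$$\frac C2\|\mathbf w\|^2+\frac1m\sum_i\alpha_i^*\ell_i(\mathbf w)=F^*+\frac C2\|\mathbf w-\mathbf w^*\|^2 .\tag{3}$$

Let the *target* of node $j$ be a model that Proposition 4 assigns to $\boldsymbol\alpha^*$. If no target is violated in iteration $t$, then

$$F^*+\frac C2\|\mathbf w^{(t)}-\mathbf w^*\|^2\le F_t(\mathbf w^{(t)})\le F_t(\mathbf w^*)\le F^*.\tag{4}$$

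This forces $\mathbf w^{(t)}=\mathbf w^*$ and $F_t(\mathbf w^*)=F^*$, so the test succeeds. Every iteration before $t^*$ therefore violates a target.

Let $X\le0$ be the sum, over the nodes, of the natural logarithm of the target's share of the weight. By concavity, initially

$$-X\le\sum_j\ln\binom{|S_j|+n}{n}\le\sum_jn\ln\Big(e+\frac{e|S_j|}n\Big)\le\Lambda .$$

An iteration multiplies the total weight of node $j$ by at most $e^{\beta v_j}$. Hence each iteration before $t^*$ increases $X$ by at least $\ln\beta-\beta\sum_jv_j$.

For an integer $R$, put $U=\min(t^*-1,R)$. Summing over iterations gives

$$U\ln\beta\le\Lambda+\beta\sum_{t\le\min(t^*,R)}\sum_jv_j^{(t)}.$$

The event $t^*\ge t$ is decided before iteration $t$, so Proposition 5 yields $E[U]\ln\beta\le\Lambda+1+E[U]$. Letting $R\to\infty$ proves the bound.

For the deterministic variant, consider the ranges $\{\phi:\phi(\mathbf w)>\tau\}$, indexed by $(\mathbf w,\tau)$. Any $M$ models contain at most $nM$ hinges, which have at most $(eM)^n$ activity patterns. Within one pattern the models are affine, and the ranges cut out at most $(eM)^{n+1}$ subsets. The VC dimension is therefore $O(n\log 2n)$.

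By [8], a weighted range space of VC dimension $v$ has a subset of size $O((v/\delta)\log(v/\delta))$ that meets every range of relative weight above $\delta$. Each node finds such a subset for $\delta=1/(\beta k)$ by exhaustive search and sends it. The violated models form a range that misses this subset, so $v_j\le1/(\beta k)$ always holds. The same potential argument applies. □

**The bias term.** Step 2 is a convex quadratic program that is bounded below, so it has a minimizer. For both $F_t$ and $F$, all minimizers share one $\mathbf w$, and their biases form a closed interval. Let $(\mathbf w^*,b^*)$ minimize $F$ with the smallest $|b|$. We treat positive biases below. Negative ones are symmetric, and a zero bias needs no extra model.

In Proposition 5, keeping $n+2$ draws preserves optimality of the solution $(\mathbf w,b)$. If $b>0$, keep one more function, which attains $g_j(\mathbf w,b')$ for all $b'$ slightly below $b$. Then $b$ remains the left endpoint of the optimal interval. So at most $n+3$ draws are essential.

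Eqn. 3 now holds for every $b$. If $b^*>0$, give each node a second target, equal to $h_j$ at $(\mathbf w^*,b')$ for all $b'$ slightly below $b^*$. By convexity, the objective formed from the second targets exceeds $F^*$ at $(\mathbf w^*,b')$ for every $b'<b^*$.

Suppose no target is violated. Eqn. 4 gives $\mathbf w^{(t)}=\mathbf w^*$ and shows that $(\mathbf w^*,b^*)$ minimizes $F_t$ with value $F^*$. Thus $|b^{(t)}|\le|b^*|$. The second targets exclude $b^{(t)}<b^*$, so $b^{(t)}=b^*$ and the test succeeds.

With at most two targets per node, the potential argument gives $E[t^*]\le1+(2\Lambda+2)/(\ln\beta-2)$, where $\Lambda$ is computed in dimension $n+1$.

## B. A Masked Pointer Chasing Problem

Assume the hypotheses of Theorem 2. Let $r\ge3$ be the largest odd integer with $20(2r+1)\le\rho$, and set

$$N=B^{20},\qquad\kappa=\min\{\lfloor k/2\rfloor,r\},\qquad d=\lfloor(n-1)/2\rfloor,\qquad T=\kappa d(r+1)-1,$$

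$$\nu=4N,\qquad K=\kappa!,\qquad Q=100\kappa dK\nu^{r+1}.$$

Write $[N]=\{0,\dots,N-1\}$. For a string over $[N]$, let $\mathrm{val}$ be the integer it represents in base $\nu$.

**Pointers.** Let $p_0=0$, and let $p_1,\dots,p_T$ be independent and uniform in $[N]$. Cut $p_0,\dots,p_T$ into $\kappa d$ consecutive strings $q^\lambda=(q^\lambda_0,\dots,q^\lambda_r)$, called *layers*. We identify $\lambda=(t-1)d+s$ with $(t,s)$, where $1\le t\le\kappa$ and $1\le s\le d$. Put $i_t=q_r^{(t,d)}$.

**Masks.** Draw independent uniform $\xi_{\tau,s}\in[Q]$. For $1\le\tau<t\le\kappa$ define $z_{\tau,t}\in[Q]^d$ by

$$(z_{\tau,t})_s=\Big(\xi_{\tau,s}+\frac{K\,\mathrm{val}(q^{(\tau,s)})}{t-\tau}\Big)\bmod Q.\tag{5}$$

With probability at least $1-\kappa dK\nu^{r+1}/Q=0.99$, none of these sums wraps around modulo $Q$.

**Tables.** Start with independent uniform tables $f_j:[N]\to[N]$ for $j\le T$, and $Z_{\tau,t}:[N]\to[Q]^d$ for $\tau<t$. Modify them in steps $j=1,\dots,T$, where step $j$ belongs to *stage* $\lceil j/(d(r+1))\rceil$:

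- Step $j$ overwrites $f_j(p_{j-1})$ by $p_j$.
- If step $j$ ends a stage $\tau<\kappa$, so that $p_{j-1}=i_\tau$, it also overwrites $Z_{\tau,t}(p_{j-1})$ by $z_{\tau,t}$ for all $t>\tau$.

Each stage $t$ has two nodes. Its *odd node* holds the stage's tables $f_j$ with $j$ odd, and its *even node* holds those with $j$ even. Both hold all $Z_{\tau,t}$ with $\tau<t$. Any further nodes hold no tables.

**Proposition 6** *Consider a deterministic protocol with $T-1$ rounds and a transcript of $S$ bits, and let $\eta=\kappa\sqrt{S/N}$. Any function of the transcript equals $p_T$ with probability at most $1/N+2T\sqrt\eta$.*

**Proof:** Let $P_j$ be the law obtained by performing only steps $1,\dots,j$, and let $\Pi_j$ be the transcript of the first $j$ rounds. Let $V_j$ consist of:

- the pointers $p_0,\dots,p_{j-1}$;
- the masks $z_{\tau,t}$ written in steps up to $j$;
- the tables $Z_{\tau,t}$ for all $t$ up to the stage of step $j$.

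Say that $p$ is *$\delta$-hidden from* $Y$ if their joint law is within total variation $\delta$ of some law in which $p$ is uniform and independent of $Y$. We prove by induction that

$$\text{under }P_j,\ \ p_j\text{ is }\delta_j\text{-hidden from }(V_j,\Pi_{j-1}),\qquad\delta_j=2(j-1)\sqrt\eta .$$

The case $j=1$ is immediate, and $j=T$ gives the proposition. For the inductive step we work under $P_{j-1}$. Let $o$ be the node holding $f_{j-1}$.

*Enlarging the view.* Treat the two nodes of a stage as separate players if their shared tables have been conditioned on, and as one player otherwise. Given $V_{j-1}$, the players' inputs are independent. They stay independent given $\Pi_{j-2}$, because fixing a transcript imposes a separate condition on each input.

Since $p_{j-1}=f_{j-1}(p_{j-2})$ is determined by the input of $o$, it is conditionally independent of all other inputs. So $p_{j-1}$ remains $\delta_{j-1}$-hidden from

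$$\Gamma=(V,\ \Pi_{j-2},\ \text{the messages in round }j-1\text{ of all nodes except }o),$$

where $V$ is $V_{j-1}$ together with the shared tables of the stage of step $j$. Those tables either are already in $V_{j-1}$ or belong to nodes other than $o$. The players' inputs are also independent given $\Gamma$.

*The effect of step $j$.* This step writes values $X_a$ at position $p_{j-1}$ of at most $\kappa$ tables $\Phi_a$. These tables belong to distinct players other than $o$, and they are uniform given $V$. Let $R_a$ be the size of the range of $\Phi_a$. The density of $P_j$ with respect to $P_{j-1}$ is

$$\prod_aR_a\,\mathbf 1[\Phi_a(p_{j-1})=X_a].$$

Given $(\Gamma,p_{j-1})$, the vector $X$ depends only on $p_j$ and on variables $\xi$ that have not yet been used. It is therefore independent of all tables, and each $X_a$ is individually uniform.

Let $Y=(\Gamma,p_{j-1},X,\text{the input of }o)$. By conditional independence, the likelihood ratio of $Y$ is $\prod_aL_a(p_{j-1},X_a)$, where

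$$L_a(i,x)=R_a\,P_{j-1}(\Phi_a(i)=x\mid\Gamma).$$

We have $(1-\prod_aL_a)^+\le\min\{1,\sum_a(1-L_a)^+\}$. Averaging over $X$, the total variation between the two laws of $Y$ is at most $E[\psi(\Gamma,p_{j-1})]$, where

$$\psi(\Gamma,i)=\min\Big\{1,\ \sum_a\mathrm{TV}\big(\mathrm{Law}(\Phi_a(i)\mid\Gamma),\ \text{uniform}\big)\Big\}.$$

*The information bound.* The entries of $\Phi_a$ are independent and uniform given $V$, and $\Gamma$ adds at most $S$ bits to $V$. Hence $\sum_iI(\Phi_a(i);\Gamma)\le S$. By Pinsker's inequality and concavity, $\bar\psi(\Gamma)=\frac1N\sum_i\psi(\Gamma,i)$ has mean at most $\eta$. So $\bar\psi>\sqrt\eta$ with probability at most $\sqrt\eta$.

The function $\psi\cdot\mathbf 1[\bar\psi\le\sqrt\eta]$, extended by zero off the support of $\Gamma$, takes values in $[0,1]$. Its mean is at most $\sqrt\eta$ under any law in which $p_{j-1}$ is uniform and independent of $\Gamma$. Therefore

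$$E[\psi(\Gamma,p_{j-1})]\le\delta_{j-1}+2\sqrt\eta=\delta_j .$$

Finally, $Y$ determines $(V_j,\Pi_{j-1},p_j)$. Under $P_{j-1}$, the pointer $p_j$ is uniform and independent of $(V_j,\Pi_{j-1})$. This completes the induction. □

## C. Derivation of the Lower Bound

We turn the tables into an SVM instance whose near-minimizers reveal $p_T$. Each node builds its examples from its own tables. Set

$$G=100\kappa NQ,\qquad D=10\nu^{r+\kappa}G^\kappa,\qquad W_\lambda=D^{-\lambda}.$$

The variable is $\mathbf u=(u_1,u_1',\dots,u_d,u_d')$. Layer $\lambda=(t,s)$ uses the linear form $\pi_\lambda(\mathbf u)=u_s+tu_s'$ and the tables $f_{\lambda,l}=f_{(\lambda-1)(r+1)+l}$. Since $r+1$ is even, the parity of $l$ determines which node holds $f_{\lambda,l}$.

**Cells.** The *cells* of layer $(t,s)$ are the strings $c=(c_1,\dots,c_{t-1},q_0,\dots,q_r)$ over $[N]$, ordered lexicographically. The *true cell* is $c^*_\lambda=(i_1,\dots,i_{t-1},q^\lambda)$. Both nodes of stage $t$ can compute

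$$\mathrm{pos}(c)=\sum_{\tau<t}G^{-\tau}(t-\tau)\big(Qc_\tau+Z_{\tau,t}(c_\tau)_s\big)+G^{-t}K\,\mathrm{val}(q_0,\dots,q_r).$$

The coefficient of each power of $G$ is an integer in $[0,G/100]$ that increases strictly with its argument. So positions increase with $c$, in gaps of at least $G^{-t}$, and lie in $[0,1/50]$.

**Slopes.** Each of the two nodes defines

$$\sigma(c)=\mathrm{val}(c)-2\sum_l\nu^{r-l}f_{\lambda,l}(q_{l-1}),$$

where the sum runs over the $l\in\{1,\dots,r\}$ of its own parity. This is an integer with $|\sigma|\le\nu^{r+\kappa}$. It increases strictly with $c$: if two cells first differ in the digit of weight $\nu^a$, the increase is at least $\nu^a-3(N-1)\sum_{a'<a}\nu^{a'}>0$.

At the true cell the pointer terms cancel, leaving

$$\sigma^{\rm odd}(c^*_\lambda)+\sigma^{\rm even}(c^*_\lambda)=2\nu^rq^\lambda_0+2\sum_{\tau<t}\nu^{r+t-\tau}i_\tau .\tag{6}$$

Earlier layers will supply the opposite slope. For this purpose the even node defines the linear form

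$$\gamma_\lambda(c)=2\nu^rf_{\lambda,r+1}(q_r)\,W_{\lambda+1}\pi_{\lambda+1}+\mathbf 1[s=d]\sum_{\lambda'=(t',s'),\ t'>t}2\nu^{r+t'-t}q_r\,W_{\lambda'}\pi_{\lambda'},$$

with $\gamma_\lambda=0$ in the last layer. The coefficient of each $W_{\lambda'}\pi_{\lambda'}$ lies in $[0,\nu^{r+\kappa}]$. Put

$$\mathbf g_\lambda^{\rm odd}(c)=W_\lambda\sigma^{\rm odd}(c)\pi_\lambda,\qquad\mathbf g_\lambda^{\rm even}(c)=W_\lambda\sigma^{\rm even}(c)\pi_\lambda-\gamma_\lambda(c).$$

Since $q_0^1=0$, $f_{\lambda,r+1}(q_r^\lambda)=q_0^{\lambda+1}$ and $q_r^{(\tau,d)}=i_\tau$, eqn. 6 gives

$$\sum_\lambda\big(\mathbf g_\lambda^{\rm odd}(c_\lambda^*)+\mathbf g_\lambda^{\rm even}(c_\lambda^*)\big)=0.\tag{7}$$

**Hinges.** We identify linear forms with vectors. In each of its layers, a node creates the affine function $1+\mathbf g_\lambda(c_{\min})^\top\mathbf u$ for the first cell $c_{\min}$. For each cell $c$ with successor $c^+$, it also creates

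$$\big(\mathbf g_\lambda(c^+)-\mathbf g_\lambda(c)\big)^\top\mathbf u-W_\lambda\big(\sigma(c^+)-\sigma(c)\big)\theta.\tag{8}$$

Here $\theta=\mathrm{pos}(c)+G^{-t}/4$ at the odd node and $\theta=\mathrm{pos}(c^+)-G^{-t}/4$ at the even node. Every function $\ell$ created has $|\ell(0)|\le1$. Let $H=\sum\ell^+$, summed over all of them.

**Proposition 7** *If no sum in eqn. 5 wraps around, there is $\mathbf u^*\in[-1,1]^{2d}$ at which the function in eqn. 8 is positive for $c<c^*_\lambda$ and negative otherwise. Moreover, for all $\mathbf u$,*

$$H(\mathbf u)-H(\mathbf u^*)=\sum_{\ell:\ \ell(\mathbf u)\ell(\mathbf u^*)<0}|\ell(\mathbf u)|.\tag{9}$$

**Proof:** Put $\chi_{\tau,s}=K\,\mathrm{val}(q^{(\tau,s)})$ and $\zeta_{\tau,s}=Qi_\tau+\xi_{\tau,s}$. Define $\mathbf u^*$ by

$$u_s=\sum_{\tau=1}^\kappa G^{-\tau}(\chi_{\tau,s}-\tau\zeta_{\tau,s}),\qquad u_s'=\sum_{\tau=1}^\kappa G^{-\tau}\zeta_{\tau,s}.$$

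Then

$$\pi_{(t,s)}(\mathbf u^*)=\sum_\tau G^{-\tau}\big(\chi_{\tau,s}+(t-\tau)\zeta_{\tau,s}\big).$$

All coefficients in these three sums have absolute value at most $G/100$, so each sum lies in $[-1,1]$. By eqn. 5, the terms with $\tau\le t$ in the last sum add up to $\mathrm{pos}(c_\lambda^*)$. Hence

$$|\pi_\lambda(\mathbf u^*)-\mathrm{pos}(c^*_\lambda)|\le G^{-t}/50 .$$

Apart from the $\gamma$ terms, eqn. 8 at $\mathbf u^*$ equals $W_\lambda(\sigma(c^+)-\sigma(c))(\pi_\lambda(\mathbf u^*)-\theta)$. This has the claimed sign and absolute value greater than $W_\lambda G^{-\kappa}/5$. The $\gamma$ terms contribute at most

$$\nu^{r+\kappa}\sum_{\lambda'>\lambda}W_{\lambda'}\le2\nu^{r+\kappa}W_\lambda/D=W_\lambda G^{-\kappa}/5,$$

so they cannot change the sign. The first-cell functions are positive at $\mathbf u^*$, because $|\mathbf g_\lambda(c_{\min})^\top\mathbf u^*|\le2\nu^{r+\kappa}/D<1$.

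For each node and layer, the gradients of the functions positive at $\mathbf u^*$ telescope to $\mathbf g_\lambda(c^*_\lambda)$. By eqn. 7, the sum of all functions positive at $\mathbf u^*$ is therefore the constant $H(\mathbf u^*)$. Writing $\ell^+=\ell+(-\ell)^+$ for each of them gives eqn. 9. □

**Proof of Theorem 2:**

*The instance.* Let $\mathbf w=(w_0,\mathbf u)$, with one unused coordinate if $n$ is even. Replace each function $\ell(\mathbf u)=\ell(0)+\mathbf g^\top\mathbf u$ by seven examples: one with $\mathbf a=(1-\ell(0),-\mathbf g)$, four with $\mathbf a=(1,\mathbf 0)$ and two with $\mathbf a=(-1,\mathbf 0)$. Their total loss is

$$\big(\ell(\mathbf u)+(1-\ell(0))(1-w_0)\big)^++4(1-w_0)^++2(1+w_0)^+ .$$

The last two terms sum to at least $4+2|1-w_0|$, and $|1-\ell(0)|\le2$. So the total is at least $4+\ell(\mathbf u)^+$, with equality at $w_0=1$.

Each node has at most $7dN^{\kappa+r}\le N^{2r+1}/k\le m/k$ examples. Pad with zero vectors, whose loss is constant, to obtain $m$ evenly partitioned examples. Take

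$$C=\epsilon=\frac{W_{\kappa d}\,G^{-\kappa}}{10mn}.$$

All entries are $O(\kappa)$ and have common denominator $40mnG^\kappa D^{\kappa d}$. Since $\log G=O(\log m)$ and $\log D=O(\kappa\log m)$, the bit length and $\log(1/\epsilon)$ are $O(k^2n\log m)$.

*Decoding.* Suppose that no sum wraps around, that $p_T\notin\{0,N-1\}$ and that $F(\mathbf w)\le F^*+\epsilon$. Comparing $\mathbf w$ with $(1,\mathbf u^*)$ gives

$$H(\mathbf u)-H(\mathbf u^*)\le m(\epsilon+Cn/2)\le W_{\kappa d}G^{-\kappa}/10 .$$

In the last layer $\gamma=0$, and the true cell $c^*$ is neither first nor last. Apply eqn. 9 to the odd node's hinge just after $c^*$ and to the even node's hinge just before it. This yields

$$|\pi_{\kappa d}(\mathbf u)-\mathrm{pos}(c^*)|\le\Big(\frac14+\frac1{10}\Big)G^{-\kappa}.$$

Rounding $G^\kappa\pi_{\kappa d}(\mathbf u)$ therefore gives the integer $G^\kappa\mathrm{pos}(c^*)$. Its residue modulo $G$ is $K\,\mathrm{val}(q^{\kappa d})$, which determines $p_T$.

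*Conclusion.* Suppose a protocol as in Theorem 2 uses at most $T-2$ rounds. In one more round, the output node announces the decoded pointer. It is correct with probability at least $2/3-0.01-2/N>1/2$, and we may fix the shared randomness so that this remains true.

Since $T,k\le B$, the transcript has $S\le TkB+\lceil\log N\rceil\le2B^3$ bits. Proposition 6 bounds the success probability by

$$B^{-20}+2B^{3/2}(2B^{-17})^{1/4}<1/2,$$

a contradiction. At least $T-1=\kappa d(r+1)-2$ rounds are therefore needed. As $r=\Theta(\rho)$, $d=\Theta(n)$ and $\kappa=\Theta(\min\{k,\rho\})$, this is $\Omega(\min\{k,\rho\}\,n\rho)$. □
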